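\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[theo]{Example}
\renewcommand{\labelenumi}{{\it\roman{enumi}})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\SI}{\mathcal{I}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diam}{diam}

\title{Gain Conditions and Mean Power for Self-Excited\\
Discrete-Time Lur'e Systems with Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers an asymptotically stable discrete-time plant, whose only zero on the unit circle is at 1, in feedback with a saturation and a gain $\alpha$. Outside a countable set of gains, the response is shown to be nonconvergent for almost all initial conditions if and only if the linearized loop is not asymptotically stable. No invertibility is assumed, and thus delays are allowed. If the plant has neither a pole nor a zero at the origin, then, for all sufficiently large $|\alpha|$, almost every response has mean power at least of order $\alpha^2/\log|\alpha|$. Examples show that this order is optimal and that exceptional gains exist.
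\end{abstract}

\section{Introduction}

Fluttering wings, unstable combustors, and biochemical clocks oscillate without being driven periodically, and are said to be self-excited \cite{jenkins}. A common definition, which goes back to Yakubovich (see \cite{tomberg}), asks that the response be bounded and nonconvergent for almost all initial conditions. This says little about the oscillation. It permits bursts separated by ever longer pauses, with zero mean power, and smooth maps with a saddle point can behave in this way on sets of positive measure \cite{ggs}.

Paredes, Islam, Kouba, and Bernstein \cite{source} studied the Lur'e system
\begin{equation}\label{lure}
x_{k+1}=Ax_k+\alpha B\nu_k,\qquad y_k=Cx_k,\qquad \nu_k=\sat(y_k),
\end{equation}
where $(A,B,C)$ is a minimal realization of an asymptotically stable transfer function $G$ whose only zero on the unit circle is at 1. Write $A_\alpha\triangleq A+\alpha BC$. The main theorem of \cite{source}, which closes its Section 4, states that, if $A$ is nonsingular and $A_\alpha$ has a simple eigenvalue outside the closed unit disk, then $y$ is bounded and nonconvergent for almost all $x_0$.

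The closest later result is due to Paredes, Kouba, and Bernstein \cite[Theorem 3.6, Corollary 3.11]{pkb}, who obtain the same conclusion for piecewise-$C^1$ nonlinearities. For \eqref{lure}, their hypotheses are that $\spr(A_\alpha)>1$ and that both $A$ and $A_\alpha$ are nonsingular. General theorems on avoiding unstable fixed points similarly require a nonsingular Jacobian \cite{lee}, or that preimages of null sets be null \cite{musat}. When $G$ has a pole at the origin, as in time-delayed models \cite{delay}, these requirements fail for every gain. Amplitude bounds for periodic solutions are given in \cite{tong}. To the author's knowledge, no lower bound has been given for the mean power of almost every response of \eqref{lure}.

The present paper weakens the hypotheses of the theorem of \cite{source} and strengthens its conclusion.
\begin{enumerate}
\item For every $G$ as above and all $\alpha$ outside a countable set, \eqref{lure} is self-excited if and only if $\spr(A_\alpha)\ge1$ (Theorem \ref{thmIff}). The essential new case is singular $A$. Exceptional gains do occur. In particular, the theorem of \cite{source} can fail as stated when $A_\alpha$ is singular (Example \ref{exNonsing}).
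\item If $A$ is nonsingular and $|\det A_\alpha|>1$, then almost every response saturates during a positive fraction of the steps (Theorem \ref{thmDensity}). For almost every plant and gain with $\spr(A_\alpha)>1$, almost every response saturates on the order of at least $\sqrt{K/\log K}$ times in $K$ steps (Theorem \ref{thmGeneric}).
\item If $G$ has neither a pole nor a zero at the origin, then, for every sufficiently large $|\alpha|$, almost every response has mean power between constant multiples of $\alpha^2/\log|\alpha|$ and $\alpha^2$ (Theorem \ref{thmPower}). Both orders are attained (Example \ref{exSharp}).
\end{enumerate}
The reduction to preimages of a subspace comes from \cite{source}. The volume estimate behind Theorem \ref{thmDensity} is a standard large-deviation device (see, for example, \cite{young}), and Theorem \ref{thmGeneric} adapts the parameter exclusion used by Fayad and Krikorian \cite{fk} for products in $\mathrm{SL}(2,\R)$.

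Section \ref{secLin} proves an algebraic property of the linear loop, which Section \ref{secLure} uses to characterize self-excitation. Section \ref{secFreq} counts saturated steps, and Section \ref{secLarge} treats large gains. Examples are collected in Section \ref{secEx}, and two auxiliary lemmas are proved in the Appendix.

\medskip\noindent
{\bf Nomenclature.} $\sat(y)\triangleq\max\{-1,\min\{1,y\}\}$, $\bfq$ is the forward shift, $\spr$ is the spectral radius, $\mu$ is Lebesgue measure, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients. Finite sets are regarded as countable. The lower and upper mean powers of $y$ are
\[
\underline P\triangleq\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}y_k^2,\qquad
\overline P\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}y_k^2.
\]

\section{Analysis of the Linear Feedback System}\label{secLin}

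The standing assumptions are those of \cite{source}. Namely, $G=N/D$, where $N$ and $D$ are coprime real polynomials, $D$ is monic with all roots in the open unit disk, and $m\triangleq\deg N<n\triangleq\deg D$. Furthermore, $N(1)=0$, and $N$ vanishes nowhere else on the unit circle.

The characteristic polynomial of $A_\alpha$ is $D-\alpha N$, and thus
\begin{equation}\label{dets}
\delta_\alpha\triangleq|\det A_\alpha|=|D(0)-\alpha N(0)|,\qquad \delta_0=|\det A|<1.
\end{equation}
The stable subspace $\SX_\alpha\triangleq\{x\in\R^n\colon A_\alpha^kx\to0\}$ is proper if and only if $\spr(A_\alpha)\ge1$. The next result shows that a nonzero polynomial curve cannot follow this subspace as the gain varies.

\begin{lem}\label{lemLocus}
Let $v(\alpha)=\sum_{i=0}^d\alpha^iv_i$, where $v_0,\ldots,v_d\in\R^n$. Assume that there are infinitely many $\alpha\in\R$ such that $\spr(A_\alpha)\ge1$ and $v(\alpha)\in\SX_\alpha$. Then $v_0=\cdots=v_d=0$.
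\end{lem}

\begin{proof}
For each such $\alpha$, choose an eigenvalue $\lambda$ of $A_\alpha$ with $|\lambda|\ge1$. Since $D(\lambda)\ne0$, we have $\alpha G(\lambda)=1$, so that distinct gains give distinct $\lambda$. The row vector $\psi\triangleq C(\lambda I-A)^{-1}$ satisfies
\[
\psi(\lambda I-A_\alpha)=C-\alpha G(\lambda)C=0.
\]
Hence $\psi v(\alpha)=\lambda^{-k}\psi A_\alpha^kv(\alpha)\to0$, that is, $\psi v(\alpha)=0$. The rational function $C(zI-A)^{-1}v(1/G(z))$ thus has infinitely many zeros and vanishes identically.

Write $C(zI-A)^{-1}v_i=P_i(z)/D(z)$, where $\deg P_i<n$. Then $\sum_{i=0}^dP_iD^iN^{d-i}=0$. Suppose that some $P_i$ is nonzero, and let $j$ be the smallest such index. Dividing by $D^j$ shows that $D$ divides $P_jN^{d-j}$. By coprimeness, $D$ divides $P_j$, which contradicts $\deg P_j<n$. Hence every $P_i$ is zero, and observability implies that every $v_i$ is zero.
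\end{proof}

\section{Analysis of the Lur'e System}\label{secLure}

Step $k$ is {\it saturated} if $|y_k|\ge1$. Its {\it mode} is $\nu_k\in\{-1,1\}$ in that case, and is 0 otherwise. Define $f_0(x)\triangleq A_\alpha x$ and $f_{\pm1}(x)\triangleq Ax\pm\alpha B$. For a word $w=(w_0,\ldots,w_{K-1})\in\{-1,0,1\}^K$, let $s(w)$ be the number of its nonzero letters, let $f_w\triangleq f_{w_{K-1}}\circ\cdots\circ f_{w_0}$, and let $M_w$ be the linear part of $f_w$. Let $\SC_w$ be the set of $x_0$ whose first $K$ modes form $w$. This set is defined by affine inequalities and is thus convex. For $x_0\in\SC_w$, we have $x_K=f_w(x_0)$.

Choose a norm in which $A$ is a strict contraction. Since $|\nu_k|\le1$, every sufficiently large closed ball about the origin in this norm is forward invariant under \eqref{lure}. We call these {\it trapping balls}. In particular, every response is bounded. The same norm shows that there exists $R>0$, independent of $\alpha\ne0$ and $x_0$, such that
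\begin{equation}\label{ultimate}
\|x_k\|\le R|\alpha|
\end{equation}
for all sufficiently large $k$.

\begin{lem}\label{lemBasic}
Define $\eta\triangleq C(I-A)^{-1}$. Then the following statements hold:
\begin{enumerate}
\item For all $k\ge0$, $D(\bfq)y_k=\alpha N(\bfq)\nu_k$.
\item The map $x_0\mapsto(y_0,\ldots,y_{n-1})$ is a homeomorphism of $\R^n$.
\item For all $k\ge0$, $y_k=\eta x_k-\eta x_{k+1}$.
\item If $y$ converges, then its limit is zero, and $x_K\in\SX_\alpha$ for some $K\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $y_k=CA^kx_0+\alpha\sum_{i<k}CA^{k-1-i}B\sat(y_i)$. This yields {\it i}) by the Cayley--Hamilton theorem and {\it ii}) by observability. Statement {\it iii}) follows from $\eta A=\eta-C$ and $\eta B=G(1)=0$. By {\it iii}), the partial sums of $y$ are bounded, so a limit of $y$ must be zero. In that case $\nu_k\to0$, and thus $x_k\to0$. Since all sufficiently late steps are unsaturated, {\it iv}) follows.
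\end{proof}

Statement {\it iii}) also shows that the time average of $y$ is zero. Therefore, a constant bias contributes nothing to the mean power.

\begin{lem}\label{lemSing}
Assume that $A$ is singular, and let $x\in\R^n\setminus\{0\}$. Let $\SE(x)$ be the set of $\alpha\in\R$ such that $\spr(A_\alpha)\ge1$ and the solution of \eqref{lure} with $x_0=x$ satisfies $x_K\in\SX_\alpha$ for some $K\ge1$. Then $\SE(x)$ is countable.
\end{lem}

\begin{proof}
Suppose that $\SE(x)$ is uncountable. Since there are countably many words, there exist a word $w$ of length $K$ and infinitely many $\alpha\in\SE(x)$ for which $x\in\SC_w$ and $f_w(x)\in\SX_\alpha$. The vector $f_w(x)$ is a polynomial in $\alpha$, which is zero by Lemma \ref{lemLocus}. Fix one of these gains. Then $x_K=0$, and $\alpha\ne0$ because $\spr(A)<1$.

Let $\psi$ be a nonzero row vector with $\psi A=0$. Controllability implies that $\psi B\ne0$. If $x_{k+1}=0$, then $0=\psi x_{k+1}=\alpha\psi B\nu_k$, and thus $\nu_k=0$. Hence $Cx_k=0$ and $Ax_k=0$, and observability gives $x_k=0$. Backward induction from $x_K=0$ yields $x=0$, which is a contradiction.
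\end{proof}

\begin{theo}\label{thmIff}
There exists a countable set $\SE\subset\R$ such that, for all $\alpha\in\R\setminus\SE$, the following statements are equivalent:
\begin{enumerate}
\item $\spr(A_\alpha)\ge1$.
\item The set of $x_0$ for which $y$ converges is contained in a countable union of proper affine subspaces of $\R^n$.
\item For almost all $x_0$, $y$ is bounded and does not converge.
\end{enumerate}
If $A$ is nonsingular, then one can take $\SE=\{\alpha\colon D(0)=\alpha N(0)\}$, which has at most one element. If $A$ is singular, then, in addition, for every $x_0\ne0$ there are only countably many $\alpha$ such that $\spr(A_\alpha)\ge1$ and $y$ converges.
\end{theo}

\begin{proof}
Clearly {\it ii}) implies {\it iii}). If $\spr(A_\alpha)<1$, then the origin attracts a neighborhood of itself, and thus {\it iii}) implies {\it i}).

Now assume {\it i}). By Lemma \ref{lemBasic}, every $x_0$ with a convergent response belongs to one of the countably many convex sets $\mathcal Z_w\triangleq\SC_w\cap f_w^{-1}(\SX_\alpha)$. If $A$ is nonsingular and $D(0)\ne\alpha N(0)$, then every $f_w$ is invertible, and $f_w^{-1}(\SX_\alpha)$ is a proper affine subspace.

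If $A$ is singular, then let $\SE$ be the union of the sets $\SE(x)$ over $x\in\mathbb Q^n\setminus\{0\}$, which is countable by Lemma \ref{lemSing}. A convex set that lies in no proper affine subspace has an interior point. If $\mathcal Z_w$ were such a set, then it would contain some $x\in\mathbb Q^n\setminus\{0\}$, and $\alpha$ would belong to $\SE(x)$. Hence {\it ii}) holds for $\alpha\notin\SE$. The final assertion follows from Lemmas \ref{lemBasic} and \ref{lemSing}.
\end{proof}

\section{Frequency of Saturation}\label{secFreq}

Let $s_K=s_K(x_0)$ be the number of saturated steps among $0,\ldots,K-1$. The next result uses the fact that volume cannot expand indefinitely inside a trapping ball.

\begin{theo}\label{thmDensity}
Assume that $A$ is nonsingular and $\delta_\alpha>1$. Then, for almost all $x_0$,
\begin{equation}\label{density}
\underline P\ \ge\ \liminf_{K\to\infty}\frac{s_K}{K}\ \ge\
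\sup_{0<t<1}\frac{\log(1/\delta_\alpha+2t/\delta_0)}{\log t}\ >\ 0,
\end{equation}
and, in particular,
\begin{equation}\label{unsat}
\limsup_{K\to\infty}\frac{K-s_K}{K}\le\frac{\log(3/\delta_0)}{\log(\delta_\alpha/\delta_0)}.
\end{equation}
\end{theo}

\begin{proof}
The first inequality holds because $y_k^2\ge1$ at saturated steps. The supremum is positive because $1/\delta_\alpha+2t/\delta_0<1$ for small $t$.

Let $\Omega$ be a trapping ball. For a word $w$ of length $K$, the affine map $f_w$ sends $\Omega\cap\SC_w$ into $\Omega$, and thus
\[
\mu(\Omega\cap\SC_w)\le\frac{\mu(\Omega)}{|\det M_w|}
=\mu(\Omega)\,\delta_\alpha^{-(K-s(w))}\delta_0^{-s(w)}.
\]
Let $\theta$ be less than the supremum, and choose $t\in(0,1)$ such that $t^\theta>1/\delta_\alpha+2t/\delta_0$. Then
\[
\mu\{x_0\in\Omega\colon s_K\le\theta K\}
\le\sum_w t^{s(w)-\theta K}\mu(\Omega\cap\SC_w)
\le\mu(\Omega)\left(\frac{1/\delta_\alpha+2t/\delta_0}{t^\theta}\right)^{K}.
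\]
The right side is summable in $K$. By the Borel--Cantelli lemma, $\liminf s_K/K\ge\theta$ almost everywhere in $\Omega$. Using countably many $\theta$ and $\Omega$ gives \eqref{density}. The choice $t=\delta_0/\delta_\alpha$ gives \eqref{unsat}.
\end{proof}

The same idea applies to some sigmoidal nonlinearities.

\begin{prop}\label{propSigmoid}
In \eqref{lure}, replace $\sat$ by a bounded $C^1$ function $\phi$. Assume that $J(y)\triangleq|D(0)-\alpha\phi'(y)N(0)|$ is positive for all $y\in\R$ and that $J(0)>1$. Then $\underline P>0$ for almost all $x_0$.
\end{prop}

\begin{proof}
Let $f(x)\triangleq Ax+\alpha B\phi(Cx)$. By the mean value theorem, $f(x)-f(\tilde x)=(A+\alpha\phi'(y)BC)(x-\tilde x)$ for some $y$. Hence $f$ is injective, and $|\det f'(x)|=J(Cx)$. Trapping balls $\Omega$ exist as before, and
\[
\int_\Omega\prod_{k<K}J(y_k)\,dx_0=\mu(f^K(\Omega))\le\mu(\Omega).
\]
By Markov's inequality and the Borel--Cantelli lemma, for almost all $x_0\in\Omega$ the product is at most $K^2$ for all large $K$. By continuity, there exists $\kappa>0$ such that $\log J(y)\ge\frac12\log J(0)-\kappa y^2$ on the compact set $C\Omega$. Therefore, $\underline P\ge(\log J(0))/(2\kappa)$.
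\end{proof}

For $\phi=\tanh$, the hypotheses hold whenever $\delta_\alpha>1$ and $\alpha D(0)N(0)\le0$, which allows a pole at the origin.

We now return to the saturation. Without the determinant condition, a weaker bound holds for almost every unstable loop. Fix $n>m\ge1$, and regard $(D,N,\alpha)$, subject to $N(1)=0$, as a point of $\R^{n+m+1}$.

\begin{theo}\label{thmGeneric}
For almost every $(D,N,\alpha)$ that satisfies the standing assumptions and $r\triangleq\spr(A_\alpha)>1$, and for almost all $x_0$,
\[
\liminf_{K\to\infty}\frac{s_K}{\sqrt{K/\log K}}\ge\sqrt{\log r}.
\]
\end{theo}

\begin{proof}
The statement is independent of the minimal realization, and we use the controllable canonical form. Then $A_\alpha$ is the companion matrix $F$ of $p\triangleq D-\alpha N$, the matrix $BC$ depends only on $N$, and $A=F-\alpha BC$. For $\gamma>0$, let $W_{K,\gamma}$ be the set of words of length $K$ with $s(w)\le\gamma\sqrt{K/\log K}$. Consider the Borel condition
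\begin{equation}\label{growth}
\liminf_{K\to\infty}\frac1K\log\min_{w\in W_{K,\gamma}}\|M_w\|>0
\quad\text{for all rational }\gamma\in(0,\sqrt{\log r}).
\end{equation}
For each fixed $(p,N)$ with $r>1$, Lemma \ref{lemProducts} implies that \eqref{growth} holds for almost all $\alpha$. Since $(D,N,\alpha)\mapsto(p,N,\alpha)$ preserves measure, Fubini's theorem implies that \eqref{growth} holds for almost every triple under consideration.

Fix such a triple, a rational $\gamma\in(0,\sqrt{\log r})$, and a trapping ball $\Omega$. Since $f_w(\Omega\cap\SC_w)\subset\Omega$, the width of $\Omega\cap\SC_w$ along a leading right singular vector of $M_w$ is at most $(\diam\Omega)/\|M_w\|$. Hence $\mu(\Omega\cap\SC_w)\le(\diam\Omega)^n/\|M_w\|$. Moreover,
\[
\card W_{K,\gamma}\le(2K+1)^{\gamma\sqrt{K/\log K}}=e^{o(K)}.
\]
It follows from \eqref{growth} that $\mu\{x_0\in\Omega\colon s_K\le\gamma\sqrt{K/\log K}\}$ decays exponentially in $K$. The Borel--Cantelli lemma completes the proof.
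\end{proof}

\section{Amplitude and Power for Large Gains}\label{secLarge}

A saturated step guarantees only that $|y_k|\ge1$. To obtain outputs of order $|\alpha|$, we first show that the zero at 1 limits how long a mostly saturated response can keep one sign. Intervals in this section consist of integers, and a {\it block} is a set of $n$ consecutive saturated steps.

\begin{lem}\label{lemSign}
There exists $c_1>0$ with the following property. Let $|\alpha|\ge2$, and let $\SI$ be a finite interval such that \eqref{ultimate} holds for all $k\ge\min\SI$. If $y\ge0$ on $\SI$, or if $y\le0$ on $\SI$, then $\SI$ contains at most $c_1\log|\alpha|$ disjoint blocks.
\end{lem}

\begin{proof}
By symmetry, assume that $y\ge0$ on $\SI$. Define $\bar x\triangleq\alpha(I-A)^{-1}B$, so that $C\bar x=0$, and define $V_k\triangleq\eta(x_k-\bar x)$. By Lemma \ref{lemBasic}, $V_{k+1}=V_k-y_k\le V_k$ for $k\in\SI$. By \eqref{ultimate}, $|V_k|\le R'|\alpha|$ for $k\ge\min\SI$, where $R'$ depends only on $(A,B,C)$.

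If $\{k,\ldots,k+n-1\}\subset\SI$ is a block, then $y_{k+i}=CA^i(x_k-\bar x)$ for $0\le i<n$. By observability, $\eta$ is a linear combination of $C,CA,\ldots,CA^{n-1}$. Hence, for a constant $\kappa$ that depends only on $(A,C)$,
\[
|V_k|\le\kappa\Delta,\qquad\text{where}\quad
\Delta\triangleq\sum_{i=0}^{n-1}y_{k+i}=V_k-V_{k+n}\ge1.
\]
Thus $1+|v|\le(\kappa+2)\Delta$ for all $v\in[V_{k+n},V_k]$, and
\[
\int_{V_{k+n}}^{V_k}\frac{dv}{1+|v|}\ge\frac1{\kappa+2}.
\]
Since $V$ is nonincreasing, disjoint blocks give nonoverlapping ranges of integration in $[-R'|\alpha|,R'|\alpha|]$. Their number is therefore at most $2(\kappa+2)\log(1+R'|\alpha|)$.
\end{proof}

Define $T\triangleq\lceil2nc_1\log|\alpha|\rceil$. In the next lemma, it is essential that $T$ does not depend on $\ell$.

\begin{lem}\label{lemWindow}
Assume that $N(0)\ne0$. For each integer $\ell\ge0$, there exist $\varepsilon>0$ and $\alpha_1\ge2$ with the following property. Let $|\alpha|\ge\alpha_1$, assume that \eqref{ultimate} holds for all $k\ge k_0$, and assume that $\SI\triangleq\{k_0,\ldots,k_0+T-1\}$ contains at most $\ell$ unsaturated steps. Then $|y_k|\ge\varepsilon|\alpha|$ for some $k\in\{k_0,\ldots,k_0+T+n-1\}$.
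\end{lem}

\begin{proof}
Let $M$ and $\varepsilon_0$ be given by Lemma \ref{lemBinary}, and let $\varepsilon<\varepsilon_0/\|D\|_1$. Suppose that the conclusion fails. Then Lemma \ref{lemBasic} implies that
\begin{equation}\label{small}
|N(\bfq)\nu_k|\le\varepsilon\|D\|_1,\qquad k\in\SI.
\end{equation}
The saturated steps in $\SI$ form at most $\ell+1$ maximal runs. Call a run {\it long} if it has at least $M$ steps. By Lemma \ref{lemBinary}, $\nu$ is constant on each long run. At most $\ell'\triangleq\ell+(\ell+1)M$ steps of $\SI$ lie outside the long runs.

Consider a long run that ends at step $j$ and on which $\nu=\sigma\in\{-1,1\}$. Suppose that there is a next long run, which then starts at some $j'\le j+\ell'+1$. Define $e_k\triangleq\nu_k-\sigma$, so that $e_k=0$ for $j-m<k\le j$. Since $N(1)=0$, we have $N(\bfq)e=N(\bfq)\nu$. Denoting the leading coefficient of $N$ by $N_m$, it follows from \eqref{small} that
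\[
|N_m||e_k|\le\varepsilon\|D\|_1+\|N\|_1\max_{k-m\le i<k}|e_i|,\qquad j<k\le j'.
\]
Applying this at most $\ell'+1$ times gives $|e_k|\le\kappa_\ell\varepsilon$ for $j<k\le j'$, where $\kappa_\ell$ depends only on $G$ and $\ell$. Require also that $\varepsilon<1/\kappa_\ell$. Then $\sigma\nu_k>0$, and thus $\sigma y_k>0$, for $j<k\le j'$.

Consequently, $y$ has one sign from the start of the first long run to the end of the last. The number of disjoint blocks in the long runs is at least
\[
\frac{T-\ell'}{n}-(\ell+1)\ge2c_1\log|\alpha|-\frac{\ell'}{n}-\ell-1.
\]
For $|\alpha|$ sufficiently large, this contradicts Lemma \ref{lemSign}.
\end{proof}

\begin{theo}\label{thmPower}
Assume that $D(0)N(0)\ne0$. Then there exist $c,c'>0$ and $\alpha_0\ge2$, depending only on $G$, such that, for all $|\alpha|\ge\alpha_0$ and almost all $x_0$, the following statements hold:
\begin{enumerate}
\item $\displaystyle\limsup_{K\to\infty}\frac1K\card\{k<K\colon|y_k|<1\}\le\frac{c'}{\log|\alpha|}$.
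\item $\displaystyle\liminf_{K\to\infty}\frac1K\card\{k<K\colon|y_k|\ge c|\alpha|\}\ge\frac{c}{\log|\alpha|}$.
\item $\displaystyle\frac{c^3\alpha^2}{\log|\alpha|}\le\underline P\le\overline P\le c'\alpha^2$.
\end{enumerate}
\end{theo}

\begin{proof}
Define $c_2\triangleq2\log(3/\delta_0)$ and $\ell\triangleq\lceil8nc_1c_2\rceil$, and let $\varepsilon$ and $\alpha_1$ be given by Lemma \ref{lemWindow}. Since $N(0)\ne0$, we can choose $\alpha_0\ge\alpha_1$ such that $|\alpha|\ge\alpha_0$ implies
\[
\delta_\alpha\ge|\alpha|^{1/2},\qquad n\le T\le4nc_1\log|\alpha|.
\]
By \eqref{unsat}, for almost all $x_0$ the upper density of the unsaturated steps is at most $c_2/\log|\alpha|$. This proves {\it i}).

Fix such an $x_0$, and divide the time axis into consecutive windows of length $T$. The upper limit of the average number of unsaturated steps per window is at most $4nc_1c_2\le\ell/2$. Hence the windows with at most $\ell$ unsaturated steps have lower density at least $1/2$. By Lemma \ref{lemWindow}, all but finitely many of them yield a step with $|y_k|\ge\varepsilon|\alpha|$. Since $T\ge n$, each step arises from at most two windows. These steps thus have lower density at least $1/(4T)$, which proves {\it ii}) with $c\triangleq\min\{\varepsilon,1/(16nc_1)\}$.

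Finally, {\it iii}) follows from {\it ii}) and \eqref{ultimate}, with $c'\triangleq\max\{c_2,\|C\|^2R^2\}$.
\end{proof}

The last result concerns peaks rather than averages. It allows poles or zeros at the origin and applies to every initial condition.

\begin{prop}\label{propAmp}
Assume that the zero of $G$ at 1 is simple. Then there exists $c>0$ such that, for all $|\alpha|>1/c$ and all $x_0$, either $y_k\to0$ or $\limsup_{k\to\infty}|y_k|\ge c|\alpha|$.
\end{prop}

\begin{proof}
Write $1/G(z)=\kappa/(z-1)+H(z)$, where $\kappa\triangleq1/G'(1)$ and $H$ has no poles on the unit circle. Let $h<\infty$ be the sum of the absolute values of the Laurent coefficients of $H$ on that circle, and define $c\triangleq1/(6h+6|\kappa|)$.

Suppose that $Y\triangleq\limsup|y_k|>0$, and let $U\triangleq\min\{Y,1\}$. Passing to a limit of time shifts and changing the sign if necessary, we obtain a bounded solution $(x_k)_{k\in\mathbb Z}$ of \eqref{lure} with $y_0=Y=\sup_k|y_k|$ and $\nu_0=U$. For this solution, define $v_k\triangleq-\kappa\eta x_k/\alpha$. Boundedness implies that $x=\alpha(\bfq I-A)^{-1}B\nu$, where rational functions of $\bfq$ without poles on the unit circle act as convolutions with summable kernels. The resolvent identity gives $-\eta(zI-A)^{-1}B=G(z)/(z-1)$. Therefore,
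\[
v_{k+1}-v_k=\kappa y_k/\alpha,\qquad \nu=v+H(\bfq)y/\alpha.
\]

Suppose that $Y<c|\alpha|U$. Then $|v_{k+1}-v_k|\le U/6$ and $|\nu_k-v_k|\le U/6$ for all $k$, and thus $v_0\ge5U/6$. Whenever $v_k\ge5U/6$, both $\nu_{k-1}$ and $\nu_k$ are at least $U/2$, and so are $y_{k-1}$ and $y_k$. Hence $v_{k+1}\ge v_k+|\kappa/\alpha|U/2$ if $\kappa/\alpha>0$, and $v_{k-1}\ge v_k+|\kappa/\alpha|U/2$ if $\kappa/\alpha<0$. By induction, $v$ is unbounded, which is a contradiction. Thus $Y\ge c|\alpha|U>U$, which implies that $U=1$ and $Y\ge c|\alpha|$.
\end{proof}

\section{Examples}\label{secEx}

By Lemma \ref{lemBasic}, open sets of initial conditions can be specified through $y_0,\ldots,y_{n-1}$. The first two examples show that the set $\SE$ cannot be omitted from either case of Theorem \ref{thmIff}.

\begin{exam}\label{exDelay}
Let $G(z)=(z-1)(7z-2)/z^3$ and $\alpha=-1/6$. Then $A$ is singular, and $D-\alpha N=(z+2)(z-\frac12)(z-\frac13)$, so that $\spr(A_\alpha)=2$. The response satisfies
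\[
y_{k+3}=-(7\nu_{k+2}-9\nu_{k+1}+2\nu_k)/6.
\]
The sequence $u_k\triangleq8\cdot2^{-k}-9\cdot3^{-k}$ is annihilated by $D(\bfq)-\alpha N(\bfq)$, begins with $-1,1,1$, and lies in $(0,1)$ for $k\ge3$. On the open set where $y_0<-1$, $y_1>1$, and $y_2>1$, induction gives $y_k=u_k$ for all $k\ge3$. Hence $y$ converges on this set.
\end{exam}

\begin{exam}\label{exNonsing}
For $a\in[0.64,0.66]$, define
\[
Q(\zeta)\triangleq(1+\tfrac13\zeta+a\zeta^2)^3=\sum_{j\ge0}\beta_j\zeta^j,\qquad
\rho\triangleq Q(-1)-1\in(1.23,1.34),
\]
so that
\[
(\beta_0,\ldots,\beta_6)=(1,\ 1,\ \tfrac13+3a,\ \tfrac1{27}+2a,\ \tfrac a3+3a^2,\ a^2,\ a^3).
\]
The pair $(Q(1/\rho),\rho/(\rho-1))$ is approximately $(4.85,5.33)$ at $a=0.64$ and $(4.25,3.99)$ at $a=0.66$. We can therefore fix $a$ such that $Q(1/\rho)=\rho/(\rho-1)$. Let
\[
D(z)=(z^2-\tfrac13z+a)^3,\qquad N(z)=D(z)-z^5(z+\rho),\qquad\alpha=1.
\]
The roots of $D$ are nonreal and have modulus $\sqrt a$. Hence $A$ is nonsingular and asymptotically stable, and $N$ and $D$ are coprime. With $\zeta=-1/z$,
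\[
z^{-6}N(z)=Q(\zeta)-1+\rho\zeta=\zeta(1+\zeta)(r_0+r_1\zeta+\cdots+r_4\zeta^4).
\]
Here $r_0=1+\rho>2.2$ and $|r_1|=|\beta_2-r_0|<0.1$, while $r_2,r_3,r_4$ are positive with sum $\beta_4+\beta_6<1.9$. Thus 1 is the only root of $N$ on the unit circle. Since $-\rho<-1$ is a simple eigenvalue of $A_\alpha$, all hypotheses of the theorem of \cite{source} hold.

Define $Y_k\triangleq(-1)^ky_k$, $U_k\triangleq\sat(Y_k)$, and $E_k\triangleq Y_k-U_k$. Statement {\it i}) of Lemma \ref{lemBasic} becomes
\begin{equation}\label{exrec}
Y_k=\rho U_{k-1}-\sum_{j=1}^6\beta_jE_{k-j},\qquad k\ge6.
\end{equation}
Consider the open set where $|Y_0|,\ldots,|Y_4|<1$ and $1/\rho<Y_5<1$. On this set, $Y_6=\rho Y_5\in(1,\rho)$ and $Y_7=\rho-E_6>1$. Hence $E_6$ and $E_7$ are positive, and $E_6+E_7=\rho-1$. Next, define
\[
\tau_i\triangleq(\rho-1)\sum_{j\ge i}\beta_j\rho^{i-j-1}\ge0,
\qquad\text{so that}\qquad\tau_{i+1}=\rho\tau_i-(\rho-1)\beta_i.
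\]
The choice of $a$ gives $\tau_0=1$, and thus $\tau_1=\tau_2=1$. Since $\beta_2,\beta_3,\beta_4>1$, we have $\tau_3,\tau_4,\tau_5<1$. Also, $\tau_6<\beta_6<1$, and $\tau_i=0$ for $i\ge7$. We claim that
\[
U_{7+i}=\frac{E_7\tau_{i+1}+E_6\tau_{i+2}}{\rho-1},\qquad E_{8+i}=0,\qquad i\ge0.
\]
The first formula holds for $i=0$. If it holds for $i$, and if $E_k=0$ for $8\le k\le7+i$, then \eqref{exrec} gives $Y_{8+i}=(E_7\tau_{i+2}+E_6\tau_{i+3})/(\rho-1)\in[0,1]$. This proves the claim by induction.

It follows that $y_k=0$ for all $k\ge13$ on a nonempty open set of initial conditions. The proof in \cite{source} uses the assertion that the preimage under $A_\alpha$ of a proper affine subspace is proper, which fails when $A_\alpha$ is singular. The results of \cite{pkb} exclude this case and are unaffected.
\end{exam}

The final example shows that the orders in Theorem \ref{thmPower} cannot be improved.

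\begin{exam}\label{exSharp}
Let $G(z)=(z-1)/[(z-\frac12)(z-\frac14)]$, so that
\begin{equation}\label{sharprec}
y_{k+1}=\tfrac34y_k-\tfrac18y_{k-1}+\alpha(\nu_k-\nu_{k-1}),\qquad k\ge1.
\end{equation}
For $\alpha<-1$, the solution $y_k=\frac{16}{15}|\alpha|(-1)^k$ is strictly saturated and thus attracts an open set. On that set, $\underline P=\overline P=(16\alpha/15)^2$.

Now let $\alpha$ be positive and large. Call $k\ge1$ a {\it release step} if $0<\sigma y_k<1\le\sigma y_{k-1}\le22$ for some $\sigma\in\{-1,1\}$. Step 1 is a release step on a nonempty open set of initial conditions. Let $k$ be a release step, where $\sigma=1$ by symmetry. Then $y_{k+1}<\frac34y_k$. If $y_{k+1}>-1$, then \eqref{sharprec} gives $\alpha(1-y_k)<2$, and thus $y_k\ge\frac12$. Whether or not $y_{k+1}>-1$, it follows that $\nu_{k+1}-\nu_k\le-\frac18$, and thus $y_{k+2}\le1-\alpha/8\le-1$. Hence the numbers $d_i\triangleq\nu_{k+i-1}-\nu_{k+i}$, $i=0,1,2$, are nonnegative with sum 2.

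Let $j\ge3$, and assume that $\nu_{k+2}=\cdots=\nu_{k+j-1}=-1$. Solving \eqref{sharprec} gives
\[
y_{k+j}=O(2^{-j})-4\alpha\sum_{i=0}^2d_i\bigl(2^{-(j-i)}-4^{-(j-i)}\bigr),
\]
where the implied constant is absolute. The subtracted term lies between $4\alpha2^{-j}$ and $32\alpha2^{-j}$. Therefore, for large $\alpha$,
\begin{equation}\label{decay}
3\alpha2^{-j}\le-y_{k+j}\le33\alpha2^{-j}.
\end{equation}
Let $L$ be the first $j\ge3$ with $y_{k+j}>-1$. By \eqref{decay}, $y_{k+L}<0$ and $2^L>3\alpha$, so that $L\ge4$ and $1\le-y_{k+L-1}\le66\alpha2^{-L}<22$. Thus $k+L$ is again a release step, and $3\alpha<2^L\le66\alpha$. Moreover, \eqref{sharprec} and \eqref{decay} give $\sum_{j=0}^{L-1}y_{k+j}^2=O(\alpha^2)$.

Repeating this argument shows that $\overline P=O(\alpha^2/\log\alpha)$ on an open set. Hence, for each fixed $c>0$, the steps with $|y_k|\ge c\alpha$ have upper density $O(1/\log\alpha)$. The unsaturated steps have lower density at least $1/\log_2(66\alpha)$.
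\end{exam}

\section{Conclusions and Future Work}

Apart from countably many gains, self-excitation of \eqref{lure} is decided by the spectral radius of the linearized loop, even when the plant has poles at the origin. When the plant has neither a pole nor a zero at the origin and the gain is large, almost every response is saturated most of the time and has mean power at least of the optimal order $\alpha^2/\log|\alpha|$.

For the saturation, positive mean power has not been proved here when $A$ is singular or $|\det A_\alpha|\le1$. Examples \ref{exDelay} and \ref{exNonsing} show that it cannot hold for every unstable loop in these cases. Whether it holds for almost every such loop is left for future work, as is the question of whether infinitely many gains can be exceptional in Theorem \ref{thmIff}.

\appendix
\section{Auxiliary Results}

\begin{lem}\label{lemBinary}
Assume that $N(0)\ne0$, and define $M\triangleq2^m+n$. Then there exists $\varepsilon_0>0$ such that every sequence $u_1,\ldots,u_M\in\{-1,1\}$ that satisfies $|N(\bfq)u_k|<\varepsilon_0$ for $1\le k\le M-m$ is constant.
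\end{lem}

\begin{proof}
On sequences of signs, $|N(\bfq)u_k|$ takes finitely many values. Let $\varepsilon_0$ be the smallest positive one, so that the hypothesis gives $N(\bfq)u_k=0$. The vectors $b_k\triangleq[u_k\ \cdots\ u_{k+m-1}]^{\rm T}$, $1\le k\le M-m+1$, then satisfy $b_{k+1}=Zb_k$, where $Z$ is the companion matrix of $N$ normalized to be monic. Since there are more than $2^m$ indices, two of these vectors coincide. Since $Z$ is nonsingular, $Z^jb_1=b_1$ for some $j\ge1$. Also, $N(Z)b_1=0$, and the greatest common divisor of $z^j-1$ and $N$ is $z-1$. Hence $Zb_1=b_1$, and the sequence is constant.
\end{proof}

\begin{lem}\label{lemProducts}
Let $F,H\in\R^{n\times n}$, assume that $r\triangleq\spr(F)>1$, and let $\gamma>0$. Let $m_K(\alpha)$ be the smallest norm of a product of $K$ factors, of which at most $j\triangleq\lfloor\gamma\sqrt{K/\log K}\rfloor$ are $F-\alpha H$ and the rest are $F$. Then, for almost all $\alpha\in\R$,
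\[
\liminf_{K\to\infty}\frac1K\log m_K(\alpha)\ge\log r-\gamma^2.
\]
\end{lem}

\begin{proof}
Let $\xi\in\mathbb C^n$ be a unit eigenvector of $F$ whose eigenvalue $\lambda$ has modulus $r$. There are at most $(K+1)^j$ products $\Pi(\alpha)$ of the stated form. For each of them, $g(\alpha)\triangleq\lambda^{-K}\xi^*\Pi(\alpha)\xi$ is a polynomial of degree at most $j$ with $g(0)=1$. Thus $g(\alpha)=\prod_i(1-\alpha/z_i)$, where the $z_i$ are its roots.

Define $\varepsilon_K\triangleq(K+1)^{-j}K^{-3}$. The real numbers within $\varepsilon_K$ of a root of one of these polynomials form a set of measure at most $2j/K^3$, which is summable in $K$. Hence almost every $\alpha$ avoids these sets for all large $K$. For such $\alpha$ and $K$,
\[
\Bigl|1-\frac{\alpha}{z_i}\Bigr|\ge\frac{|z_i-\alpha|}{|z_i-\alpha|+|\alpha|}\ge\frac{\varepsilon_K}{1+|\alpha|},
\]
and therefore
\[
\|\Pi(\alpha)\|\ge r^K|g(\alpha)|\ge r^K\Bigl(\frac{\varepsilon_K}{1+|\alpha|}\Bigr)^{j}
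=r^Ke^{-(\gamma^2+o(1))K}.\qedhere
\]
\end{proof}

\end{document}
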